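# GROWTH OF THE PENALTY PARAMETER WITH THE HORIZON IN THE MULTIPLIER METHOD FOR AUTONOMOUS CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

We ask whether one penalty parameter in the multiplier method can serve for all horizons $T$. Along a uniformly controllable extremal of an autonomous problem, with bounded coefficients, persistent oscillation of the costate forces the parameter to grow at least like $T^2$. For end points lying in phase on a controllable optimal cycle, under smooth quadratic dissipativity and a growth condition, the local and global thresholds are both $\gamma_0T^2+O(T)$, with the same explicit $\gamma_0$. In that setting the asymptotic duality gap below the threshold is also determined.

## TABLE OF CONTENTS

1. Introduction
2. Formulation of the Problem
3. The Threshold along a General Extremal
4. The Local and Global Thresholds on an Optimal Cycle
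5. Extension to Parameters below the Threshold
6. Examples
7. References

APPENDIX - Controllability and the Phase of a Trajectory

## 1. INTRODUCTION.

The multiplier method of Hestenes (1969) and Powell (1969) removes the differential equation from the problem

$$\text{minimize } J=\int_0^T L(x,u)\,dt\quad\text{subject to}\quad \dot x=f(x,u)$$

by passing to the functional

$$\bar J=\int_0^T\Big\{L+\lambda^\top(f-\dot x)+\frac c2|f-\dot x|^2\Big\}dt .$$

Let $\lambda$ be the costate $p$. Glad (1975) showed that the least $c$ giving a local minimum is a number $c_0$ determined by a Riccati equation. In his examples on the sphere, $c_0$ tends to infinity as the end point approaches a conjugate point. This suggests a question. If the trajectory stays optimal for ever, does one value of $c$ work for every horizon?

Much is known for a fixed horizon. See Hager (1990) for the local theory, and Rockafellar (1974) and Dolgopolik (2018) for global minima of augmented Lagrangians. In discrete time, constants independent of the horizon have been obtained by Shin, Anitescu and Zavala (2022) and, for a related augmented Lagrangian, by Na, Anitescu and Kolar (2021). These works assume that the second variation is coercive uniformly in the horizon. An autonomous problem with an optimal cycle does not have this property, since the cycle can be shifted in time at no cost. The neutral direction is familiar in periodic control, Speyer and Evans (1984), but its effect on the penalty parameter does not seem to have been studied.

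A time shift leaves $L$ and $f$ unchanged, but it puts the trajectory out of step with the multiplier. We show that this governs the threshold.

Section 3 treats general extremals with bounded coefficients and uniform controllability. There $1+c_0$ is bounded below by a multiple of the best constant in a scalar Hardy inequality with weight $|\dot p|^2$. The bound is of the right order if the speed is bounded below and the second variation is coercive across the trajectory.

Section 4 treats a controllable optimal cycle, under a dissipativity condition and a growth condition, with both end points on the cycle and in phase. The local threshold and the threshold for a *global* minimum of $\bar J$ are then both

$$\frac{\langle|\dot p|^2\rangle}{\pi^2m}\,T^2+O(T).$$

Here $\langle\cdot\rangle$ is the mean over a period, and $m$ measures the cost of changing the speed along the cycle. Section 5 finds the duality gap under the same assumptions. For $1\ll c\ll T^2$, no multiplier function is asymptotically better than the constant $\langle p\rangle$.

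Several of the tools are classical. The transformation in Section 3 is of Jacobi's type. The rotated cost in Section 4 comes from dissipativity theory; see Willems (1972), Angeli, Amrit and Rawlings (2012) and, for cycles, Zanon, Grüne and Diehl (2017). Slowly varying phases are standard in the theory of oscillators, Kuramoto (1984).

## 2. FORMULATION OF THE PROBLEM.

The functions $L$ and $f$ are smooth, and the end points $x(0)=a$, $x(T)=b$ are fixed. A pair $(x,u)$ is *admissible* if $x$ is Lipschitz with these end points and $u$ is bounded and measurable. Its *residual* is $w=\dot x-f(x,u)$. Multipliers $\lambda$ are bounded measurable functions. We write $\|\cdot\|_s$ for the norm of $L^s(0,T)$, and $\|\cdot\|=\|\cdot\|_2$. The letter $K$ denotes positive constants, independent of $T$ and $c$, which may change from line to line.

Put $H=L+p^\top f$. An *extremal* is a continuously differentiable solution $(\bar x,\bar u,p)$ of

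$$\dot{\bar x}=f,\qquad \dot p=-H_x^\top,\qquad H_u=0 .$$

Along it let $A=f_x$ and $B=f_u$. Let $q(\cdot,\cdot)$ be the Hessian of $H$ with respect to $(x,u)$, and write $q(e)=q(e,e)$. For $e=(h,k)$ put

$$De=\dot h-Ah-Bk .$$

We call $e$ a *variation* if $h$ is Lipschitz, $h(0)=h(T)=0$ and $k$ is bounded. With $\lambda=p$, twice the second variation of $\bar J$ is

$$Q_c(e)=\int_0^T\{q(e)+c|De|^2\}\,dt .$$

The two thresholds are

$$c_0=\inf\{c>0:\ Q_c\ge0\},$$

$$c_*=\inf\{c>0:\ (\bar x,\bar u)\text{ minimizes }\bar J\text{ globally when }\lambda=p\}.$$

Clearly $c_0\le c_*$.

Suppose that $H_{uu}>0$ and that $\int q(e)\,dt>0$ for nonzero variations with $De=0$. By Jacobi's theory, Reid (1972), $c>c_0$ then holds exactly when Glad's equation

$$-\dot S=H_{xx}-H_{xu}H_{uu}^{-1}H_{ux}+\hat A^\top S+S\hat A-S\Big(BH_{uu}^{-1}B^\top+\frac1cI\Big)S,$$

with $\hat A=A-BH_{uu}^{-1}H_{ux}$, has a symmetric solution on $[0,T]$. The proofs below use only $Q_c$.

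Put $z=(\dot{\bar x},\dot{\bar u})$. The following conditions involve constants $M$ and $t_0\le T$.

**(B)** The norms of $A$, $B$, $q$, $z$ and $\dot p$ are at most $M$.

**(C)** The controllability Gramian of $(A,B)$ on every interval of length $t_0$ is at least $I/M$.

**(S)** $|\dot{\bar x}|\ge1/M$, and every variation with $De=0$ satisfies

$$\int_0^Tq(e)\,dt\ge\frac1M\int_0^T\operatorname{dist}(e,\mathbb Rz)^2dt .$$

Condition (S) is the uniform second order condition with the time shift left out. Under (B) and (C), Lemma A.1 gives a right inverse $R$ of $D$ which is bounded in every $L^s$, uniformly in $T$.

## 3. THE THRESHOLD ALONG A GENERAL EXTREMAL.

Since the problem is autonomous, differentiation of the extremal equations gives $Dz=0$ and

$$H_{xx}\dot{\bar x}+H_{xu}\dot{\bar u}=-\ddot p-A^\top\dot p,\qquad H_{ux}\dot{\bar x}+H_{uu}\dot{\bar u}=-B^\top\dot p .$$

Hence, for every $e=(h,k)$,

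$$q(z,e)=-\frac d{dt}(\dot p^\top h)+\dot p^\top De. \tag{1}$$

Let $\tau$ be a scalar Lipschitz function vanishing at $0$ and $T$, and let $\varepsilon=(\xi,\eta)$ be a variation. Put

$$e=\tau z+\varepsilon,\qquad d=De=\dot\tau\dot{\bar x}+D\varepsilon .$$

Then $q(e)=q(\varepsilon)+2\tau q(z,e)-\tau^2q(z)$. Using (1) on the last two terms and integrating by parts, we get

$$Q_c(e)=\int_0^T\{q(\varepsilon)+2\dot\tau\,\dot p^\top\xi+2\tau\,\dot p^\top d+c|d|^2\}\,dt. \tag{2}$$

The undifferentiated shift $\tau$ occurs only in the third term. This leads us to define

$$\Omega=\sup\Big\{\frac{\|\tau\dot p\|^2}{\|\dot\tau\|^2}:\ \tau(0)=\tau(T)=0,\ \tau\not\equiv0\Big\}.$$

**Theorem 1:** If (B) and (C) hold, then $c_0\ge\Omega/K-K$, where $K$ depends only on $M$, $t_0$ and the dimensions.

*Proof.* Suppose that $Q_c\ge0$. Given $\tau$ and $d$, take $\varepsilon=R(d-\dot\tau\dot{\bar x})$. The first two terms of (2) contribute at most $K(\|\dot\tau\|^2+\|d\|^2)$. The choice $d=-\tau\dot p/(c+K)$ gives

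$$0\le K\|\dot\tau\|^2-\frac{\|\tau\dot p\|^2}{c+K}.$$

Thus $\Omega\le K(c+K)$. ∎

The bound also holds with a free end point, since the same variations are then allowed. A trapezoidal $\tau$ gives

$$\Omega\ge\frac T6\int_{T/3}^{2T/3}|\dot p|^2dt. \tag{3}$$

So $c_0$ grows at least like $T^2$ whenever the mean of $|\dot p|^2$ over the middle third stays away from zero. The extremal may depend on $T$, provided that $M$ and $t_0$ do not.

**Theorem 2:** If (B), (C) and (S) hold, then $c_0\le K(1+\Omega)$, with $K$ depending on the same quantities.

*Proof.* Let $e$ be a variation. Put $d=De$, $e_1=Rd=(h_1,k_1)$ and $e_0=e-e_1$, so that $De_0=0$. Write $e_0=\tau z+\varepsilon$, where $\varepsilon=(\xi,\eta)$ and $\xi\perp\dot{\bar x}$. The map $e_0\mapsto\varepsilon$ is pointwise linear and bounded, and it annihilates $z$. Therefore $|\varepsilon|\le K\operatorname{dist}(e_0,\mathbb Rz)$.

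Multiply $D\varepsilon=-\dot\tau\dot{\bar x}$ by $\dot{\bar x}^\top$ and use $\dot{\bar x}^\top\dot\xi=-\ddot{\bar x}^\top\xi$. This gives $|\dot\tau|\le K|\varepsilon|$. By (S),

$$\int_0^Tq(e_0)\,dt\ge\|\varepsilon\|^2/K .$$

By (1),

$$\Big|\int_0^Tq(e_0,e_1)\,dt\Big|=\Big|\int_0^T\{q(\varepsilon,e_1)+\dot\tau\dot p^\top h_1+\tau\dot p^\top d\}\,dt\Big|\le K(1+\sqrt\Omega)\|\varepsilon\|\,\|d\| .$$

Finally $|\int q(e_1)\,dt|\le K\|d\|^2$. Completing the square in $\|\varepsilon\|$ gives $\int q(e)\,dt\ge-K(1+\Omega)\|d\|^2$. ∎

**Corollary.** Let an extremal be defined for $t\ge0$ and satisfy (B) and (C) with fixed constants. Let $c_0(T)$ refer to its restriction to $[0,T]$. If $c_0(T)$ stays bounded as $T\to\infty$, then

$$N:=\sup_{t>0}\ t\int_t^\infty|\dot p|^2ds<\infty .$$

The converse holds if (S) is satisfied for all large $T$ with a fixed constant.

*Proof.* It suffices to show that $\Omega$ stays bounded exactly when $N<\infty$. This is the argument behind the criterion of Hille (1948). A trapezoid equal to $1$ on $[t,t']$ gives

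$$\int_t^{t'}|\dot p|^2ds\le\Omega\Big(\frac1t+\frac1{T-t'}\Big).$$

Let $T\to\infty$ and then $t'\to\infty$. Conversely, integration by parts and Hardy's inequality give $\|\tau\dot p\|^2\le2N\|\tau/t\|\,\|\dot\tau\|\le4N\|\dot\tau\|^2$. ∎

## 4. THE LOCAL AND GLOBAL THRESHOLDS ON AN OPTIMAL CYCLE.

We now make the following assumptions.

**(P1)** $(\bar x,\bar u)$ is a smooth solution of $\dot x=f$ with period $\vartheta$. The map $\bar x$ embeds the circle $\mathbb R/\vartheta\mathbb Z$, and (C) holds. The curve traced by $(\bar x,\bar u)$ is called $\Gamma$.

**(P2)** There are a smooth function $W(x)$ and constants $L_*$ and $\alpha>0$ such that $\ell=L-L_*+\nabla W^\top f$ vanishes on $\Gamma$ and satisfies

$$\ell(x,u)\ge\alpha\operatorname{dist}\big((x,u),\Gamma\big)^2 .$$

**(P3)** $|f|+|\nabla W|^2\le K(1+\ell)$.

The end points are $a=\bar x(0)$ and $b=\bar x(T)$. Since the gradient of $\ell$ vanishes on $\Gamma$, the function $p=\nabla W(\bar x)$ is a costate. With $J^*=L_*T+W(a)-W(b)$, every admissible pair satisfies

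$$\bar J-J^*=\int_0^T\Big\{\ell+(\nabla W(x)-\lambda)^\top w+\frac c2|w|^2\Big\}dt. \tag{4}$$

Taking $w=0$ shows that $(\bar x,\bar u)$ solves the control problem for every $T$, with value $J^*$.

Suppose that $\lambda$ is bounded independently of $T$ and that $\bar J\le J^*$. By (4) and (P3),

$$\int_0^T\ell\,dt+\frac c4\|w\|^2\le\frac1c\|\nabla W(x)-\lambda\|^2\le\frac Kc\Big(T+\int_0^T\ell\,dt\Big).$$

For large $c$ we therefore have

$$\int_0^T\ell\,dt+c\|w\|^2\le KT/c. \tag{5}$$

Let $\tilde q$ be the Hessian of $\ell$ along $\Gamma$. By (P2), $\tilde q(z,\cdot)=0$ and $\tilde q(e)\ge2\alpha\operatorname{dist}(e,\mathbb Rz)^2$. Define

$$m=\min\{\langle\tilde q(\varepsilon)\rangle:\ \varepsilon\text{ has period }\vartheta,\ D\varepsilon=-\dot{\bar x}\}. \tag{6}$$

By Lemma A.3, $m>0$ and there is a smooth minimizer $\varepsilon_*=(\xi_*,\eta_*)$. Informally, $m\sigma^2/2$ is the extra mean cost of running through the cycle at speed $1+\sigma$.

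With $\Sigma=W_{xx}(\bar x)$ we have

$$\tilde q(h,k)=q(h,k)+2h^\top\Sigma(Ah+Bk)+h^\top\dot\Sigma h,\qquad \Sigma\dot{\bar x}=\dot p .$$

It follows that, for $\varepsilon=(\xi,\eta)$ as in (6),

$$\langle\tilde q(\varepsilon)\rangle=\langle q(\varepsilon)+2\dot p^\top\xi\rangle. \tag{7}$$

Thus $m$ can be computed from the extremal alone, without knowing $W$. Put

$$G=\langle|\dot p|^2\rangle,\qquad\gamma_0=\frac G{\pi^2m}.$$

**Theorem 3:** Suppose that (P1)-(P3) hold, with $a=\bar x(0)$ and $b=\bar x(T)$. Then, for all large $T$,

$$\gamma_0T^2-KT\le c_0\le c_*\le\gamma_0T^2+KT .$$

If $p$ is constant, then $c_*\le K$.

*Proof.* If $p$ is constant, then $|\nabla W(x)-p|^2\le K\ell$. This follows from (P2) near $\Gamma$ and from (P3) elsewhere. By (4), $c_*\le K$. From now on let $G>0$.

*The lower bound.* Let $\gamma_0T^2/2\le c\le\gamma_0T^2$, and put

$$\tau=\sin(\pi t/T),\qquad d=-\tau\dot p/c,\qquad\chi=\min(1,t,T-t).$$

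Define

$$d_1=\dot\tau\dot{\bar x}+D(\chi\dot\tau\varepsilon_*)=(1-\chi)\dot\tau\dot{\bar x}+\xi_*\frac d{dt}(\chi\dot\tau),$$

$$\varepsilon=\chi\dot\tau\varepsilon_*+R(d-d_1).$$

Then $e=\tau z+\varepsilon$ is a variation with $De=d$. Both $d$ and $d_1$ are $O(1/T)$ in $L^1$ and in $L^\infty$. By Lemma A.1 the same is true of $\varepsilon-\dot\tau\varepsilon_*$. Hence (2) gives

$$Q_c(e)=\int_0^T\dot\tau^2\{q(\varepsilon_*)+2\dot p^\top\xi_*\}\,dt-\frac1c\int_0^T\tau^2|\dot p|^2dt+O(T^{-2}).$$

Replace the periodic factors by their means, using (7). By integration by parts, the errors are bounded by constants times the supremum plus the total variation of $\dot\tau^2$ and of $\tau^2/c$. We obtain

$$Q_c(e)=\frac{m\pi^2}{2T}-\frac{GT}{2c}+O(T^{-2}).$$

This is negative for $c=\gamma_0T^2-K'T$, if $K'$ is large enough and then $T$ is large.

*The upper bound.* Let $c\ge\gamma_0T^2$ and $\lambda=p$, and consider an admissible pair with $\bar J\le J^*$. Put

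$$Y=\Big(2\int_0^T\ell\,dt\Big)^{1/2},\qquad E=\int_0^T(\ell+|w|^2)\,dt .$$

By (5), $E\le K/T$. Lemma A.4 therefore provides a phase $\psi$ and functions $v_1,v_2$. Combining that lemma with Lemma A.5,

$$\begin{aligned}\|\nabla W(x)-p\|&\le\|p(\cdot+\psi)-p\|+K\sqrt E\\&\le\frac{\sqrt G\,T}\pi\|v_1\|+K\sqrt T\,E+K\sqrt E\\&\le(\sqrt{\gamma_0}\,T+K)Y+KT\|w\| .\end{aligned}$$

In the last step we used $\sqrt T\,E\le K\sqrt E$ and $\sqrt E\le Y+\|w\|$. Now (4) gives

$$\begin{aligned}2(\bar J-J^*)&\ge Y^2-2(\sqrt{\gamma_0}\,T+K)Y\|w\|+(c-2KT)\|w\|^2\\&\ge\{c-(\sqrt{\gamma_0}\,T+K)^2-2KT\}\|w\|^2 .\end{aligned}$$

For $c\ge\gamma_0T^2+K'T$ with $K'$ large, the last expression is nonnegative. So no admissible pair has $\bar J<J^*$. ∎

The growth is due to the multiplier being a function of time. If $\lambda(t)$ is replaced by the feedback $\nabla W(x(t))$, then (4) shows that every $c>0$ works.

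## 5. EXTENSION TO PARAMETERS BELOW THE THRESHOLD.

We keep the assumptions of Section 4. For smaller $c$ one may hope that some other multiplier does nearly as well as $p$ does above the threshold. This is measured by the duality gap

$$\Delta(T,c)=J^*-\sup_\lambda\ \inf_{x,u}\bar J\ \ge0 .$$

Let $\mathcal H$ be the space of square integrable vector functions on $[0,1]\times\mathbb R/\vartheta\mathbb Z$, with normalized measure. Let $\Phi$ be the set of $\phi\in H^1(0,1)$ with $\phi(0)=0$ and $\phi(1)\in\vartheta\mathbb Z$. Put $p_\phi(s,t)=p(t+\phi(s))$ and

$$g(\gamma)=\inf_{\Lambda\in\mathcal H}\ \sup_{\phi\in\Phi}\Big\{|p_\phi-\Lambda|_{\mathcal H}^2-\gamma m\int_0^1\phi'^2ds\Big\}. \tag{8}$$

The minimax theorem of Fan (1953) allows inf and sup to be interchanged for a function which is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in the other variable. In (8), projection lets us restrict $\Lambda$ to a weakly compact ball containing all $p_\phi$. We may also replace $\phi$ by a finite mixture, with weights $\omega_j\ge0$ of sum one. Hence

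$$g(\gamma)=\sup_{\omega_j,\phi_j}\ \sum_j\omega_j\Big\{\Big|p_{\phi_j}-\sum_i\omega_ip_{\phi_i}\Big|_{\mathcal H}^2-\gamma m\int_0^1\phi_j'^2ds\Big\}. \tag{9}$$

By density, the $\phi_j$ may be taken smooth and constant near $0$ and near $1$.

We shall also use an elementary averaging fact. For $F$ in a bounded equicontinuous family on $[0,1]\times\mathbb R/\vartheta\mathbb Z$, the quantity $T^{-1}\int_0^TF(t/T,t)\,dt$ tends uniformly to the mean of $F$.

**Theorem 4:** Under the assumptions of Theorem 3, let $T\to\infty$, $c\to\infty$ and $c/T^2\to\gamma\in[0,\infty)$. Then

$$\frac{2c}T\,\Delta(T,c)\to g(\gamma).$$

We have $g(\gamma)>0$ exactly when $\gamma<\gamma_0$, and

$$g(0)=V:=\langle|p-\langle p\rangle|^2\rangle .$$

For $\gamma=0$ the constant multiplier $\lambda=\langle p\rangle$ attains the limit.

*Proof. The lower bound.* Fix a mixture in (9). Put

$$\theta_j=t+\phi_j(t/T),\qquad\sigma_j=\phi_j'(t/T)/T,\qquad y_j=p(\theta_j)-\sum_i\omega_ip(\theta_i).$$

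The pair $(\bar x,\bar u)(\theta_j)+\sigma_j\varepsilon_*(\theta_j)$ is admissible. Its residual is $O(T^{-2})$, since the terms of first order in $\sigma_j$ cancel by $D\varepsilon_*=-\dot{\bar x}$. On each interval of length $t_0$, its linearization differs by $O(1/T)$ from a translate of $(A,B)$. So it satisfies (C) uniformly for large $T$.

Since $c\le KT^2$, Lemma A.2 gives an admissible pair

$$(x_j,u_j)=(\bar x,\bar u)(\theta_j)+\sigma_j\varepsilon_*(\theta_j)+O(1/c)$$

whose residual is exactly $w_j=-y_j/c$. With $\nu=\tilde q(\varepsilon_*)$ we have, uniformly in $t$,

$$\ell(x_j,u_j)=\tfrac12\sigma_j^2\nu(\theta_j)+o(1/c),\qquad\nabla W(x_j)=p(\theta_j)+o(1).$$

Since $\sum\omega_jw_j=0$, the multiplier disappears when (4) is averaged over $j$. For every $\lambda$,

$$\inf\bar J-J^*\le\sum_j\omega_j\int_0^T\Big\{\frac12\sigma_j^2\nu(\theta_j)-\frac{|y_j|^2}{2c}\Big\}dt+o(T/c),$$

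and the error term does not depend on $\lambda$. Multiply by $2c/T$ and use the averaging fact and $\langle\nu\rangle=m$. Taking the supremum over mixtures gives $\liminf2c\Delta/T\ge g(\gamma)$.

*The upper bound for $\gamma>0$.* Take a continuous $\Lambda$ and put $\lambda(t)=\Lambda(t/T,t)$. The supremum in (8) is nonnegative, so only pairs with $\bar J\le J^*$ need be considered. For these, (5) gives $E\le K/T$ and $\|w\|^2\le K/T^3$.

Take $\psi$ from Lemma A.4 and put $\phi(s)=\psi(Ts)$. Then $\phi\in\Phi$ and

$$m\int_0^1\phi'^2ds=mT\|\dot\psi\|^2\le2T\int_0^T\ell\,dt+o(1)\le K .$$

These functions $\phi$ are therefore equicontinuous. Minimizing (4) pointwise over $w$ and averaging, we get

$$\begin{aligned}\frac{2c}T(\bar J-J^*)&\ge\frac{2c}T\int_0^T\ell\,dt-\frac1T\|\nabla W(x)-\lambda\|^2\\&\ge\gamma m\int_0^1\phi'^2ds-|p_\phi-\Lambda|_{\mathcal H}^2-o(1),\end{aligned}$$

uniformly over the pairs. The supremum in (8) is continuous in $\Lambda$, and continuous functions are dense in $\mathcal H$. Hence $\limsup2c\Delta/T\le g(\gamma)$.

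*The upper bound for $\gamma=0$.* Let $\lambda=\langle p\rangle$. Choose a smooth function $Z(x)$ of compact support with

$$\frac d{dt}Z(\bar x(t))=|p(t)-\lambda|^2-V .$$

This is possible since the right side has mean zero and $\bar x$ is an embedding. The function $F=|\nabla W-\lambda|^2-V-\nabla Z^\top f$ vanishes on $\Gamma$. By (P2) and (P3), $|F|\le K(\sqrt\ell+\ell)$. If $\bar J\le J^*$, then (5) gives

$$\|\nabla W(x)-\lambda\|^2=VT+Z(b)-Z(a)+\int_0^T(F-\nabla Z^\top w)\,dt\le VT+K+KT/\sqrt c .$$

By (4), $J^*-\bar J\le(V+o(1))T/(2c)$.

On the other hand, every constant function $\phi\equiv\beta$ is an $L^2$ limit of elements of $\Phi$. The mean over $\beta$ of $|p_\beta-\Lambda|^2_{\mathcal H}$ is $V+|\Lambda-\langle p\rangle|_{\mathcal H}^2$. Thus $g(0)\ge V$. Together with the lower bound, this proves all the statements for $\gamma=0$.

*The sign of $g$.* For $\gamma<\gamma_0$, mix $\phi=\pm\delta\sin\pi s$ with equal weights. The value in (9) is $\frac12\delta^2(G-\gamma m\pi^2)+o(\delta^2)$, which is positive for small $\delta$.

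For $\gamma\ge\gamma_0$, take $\Lambda(s,t)=p(t)$. With $\rho$ as in the proof of Lemma A.5, Wirtinger's inequality gives

$$|p_\phi-\Lambda|^2_{\mathcal H}=\int_0^1\rho(\phi)^2ds\le\frac G{\pi^2}\int_0^1\phi'^2ds .$$

Hence $g(\gamma)=0$. ∎

## 6. EXAMPLES.

**Example 1.** Sustaining a damped oscillator.

Let $x,u\in\mathbb C=\mathbb R^2$, $\beta>0$ and

$$\dot x=(i-\beta)x+u,\qquad L=\tfrac12|u|^2+\tfrac14(|x|^2-1-\beta^2)^2 .$$

With $W=-\beta|x|^2/2$ and a suitable $L_*$,

$$\ell=\tfrac12|u-\beta x|^2+\tfrac14(|x|^2-1)^2 .$$

Conditions (P1)-(P3) hold with $\bar x=e^{it}$, $\bar u=\beta e^{it}$ and $p=-\beta e^{it}$. One finds $m=1$ and $G=V=\beta^2$.

Write $x=e^{it}(1+h)$ and minimize (4), with $\lambda=p$, over $u$. The result is

$$\min_u\bar J-J^*=\int_0^T\Big\{\frac{c|\dot h|^2-\beta^2|h|^2}{2(1+c)}+\frac14(|1+h|^2-1)^2\Big\}dt .$$

The last term is nonnegative, and it is of fourth order when $h$ is imaginary. So for every $T$,

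$$c_0=c_*=\beta^2T^2/\pi^2 .$$

The gap function can also be found. Let $\mathbf K$ and $\mathbf E$ be the complete elliptic integrals of modulus $\kappa\in(0,1)$. Then

$$\gamma=\frac{\beta^2}{4\mathbf K^2},\qquad g(\gamma)=\beta^2\Big(2-\kappa^2-\frac{2\mathbf E}{\mathbf K}\Big).$$

To see this, put $\phi_*=\arcsin(\kappa\operatorname{sn}2\mathbf Ks)$, which solves $\gamma\phi''+\beta^2\sin\phi\cos\phi=0$. The equal mixture of $\pm\phi_*$ gives the stated value in (9).

The choice $\Lambda=p(t)\cos\phi_*(s)$ gives the same value in (8), provided that $\phi_*$ minimizes

$$\int_0^1(\gamma\phi'^2+2\beta^2\cos\phi_*\cos\phi)\,ds$$

over $\Phi$. Replacing $\phi$ by its distance to $2\pi\mathbb Z$, we may assume that $0\le\phi\le\pi$ and $\phi(1)=0$. Since $\cos\sqrt y$ is convex on $[0,\pi^2]$,

$$2\cos\phi\ge2\cos\phi_*-\frac{\sin\phi_*}{\phi_*}(\phi^2-\phi_*^2).$$

The resulting quadratic form has the positive Dirichlet eigenfunction $\phi_*$ with eigenvalue zero. It is therefore minimized by $\phi_*$, as required.

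**Example 2.** Variational problems of second order.

Let $\dot x_1=x_2$, $\dot x_2=u$ and $L=\frac12u^2+F(x_1,x_2)$. Problems of this kind can have periodic minimizers, Leizarowitz and Mizel (1989). Along any nonconstant periodic extremal, (B) and (C) hold and $p_2=-\ddot x_1$ is not constant. By Theorem 1 and (3), $c_0\ge T^2/K-K$. No dissipativity assumption is needed.

**Example 3.** The role of (C) and (S).

For the uncontrolled system $\dot x=ix$ with $L=u^2/2$, the function $p=e^{it}$ is a costate, and yet $c_0=0$. So (C) cannot be omitted from Theorem 1.

Next let $\dot x=u$ and $L=\frac12u^2+U(x)$, with $U=\frac12(1-x^2)^2$ and $\bar x=\tanh(t-T/2)$. Here (B) and (C) hold and $\Omega\le KT$, but the speed is not bounded below. Minimization over $k$ gives

$$\min_kQ_c=\int_0^T\Big\{\frac c{1+c}\dot h^2+U''(\bar x)h^2\Big\}dt .$$

For $h=\dot{\bar x}-\dot{\bar x}(0)$, integration by parts shows that $\int(\dot h^2+U''h^2)\,dt=O(Te^{-2T})$, while $\|\dot h\|$ stays away from zero. Hence $1+c_0\ge e^{2T}/(KT)$. So (S) cannot be omitted from Theorem 2.

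## 7. REFERENCES.

Angeli, D., Amrit, R., Rawlings, J.B. (2012): On Average Performance and Stability of Economic Model Predictive Control, IEEE Trans. Automatic Control, Vol. 57, pp. 1615-1626.

Dolgopolik, M.V. (2018): Existence of Augmented Lagrange Multipliers: Reduction to Exact Penalty Functions and Localization Principle, arXiv:1802.03046.

Fan, K. (1953): Minimax Theorems, Proc. Nat. Acad. Sci. USA, Vol. 39, pp. 42-47.

Glad, T. (1975): Extension of the Combined Multiplier-Penalty Function Method to Optimal Control Problems; Report 7511, Lund Institute of Technology.

Hager, W.W. (1990): Multiplier Methods for Nonlinear Optimal Control, SIAM J. Numer. Anal., Vol. 27, pp. 1061-1080.

Hestenes, M.R. (1969): Multiplier and Gradient Methods, J. Optim. Theory Appl., Vol. 4, pp. 303-320.

Hille, E. (1948): Non-oscillation Theorems, Trans. Amer. Math. Soc., Vol. 64, pp. 234-252.

Kuramoto, Y. (1984): Chemical Oscillations, Waves, and Turbulence, Springer, Berlin.

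Leizarowitz, A., Mizel, V.J. (1989): One Dimensional Infinite-Horizon Variational Problems Arising in Continuum Mechanics, Arch. Rational Mech. Anal., Vol. 106, pp. 161-194.

Na, S., Anitescu, M., Kolar, M. (2021): A Fast Temporal Decomposition Procedure for Long-horizon Nonlinear Dynamic Programming, arXiv:2107.11560.

Powell, M.J.D. (1969): A Method for Nonlinear Constraints in Minimization Problems, in Fletcher, R., ed.: Optimization, Academic Press, London.

Reid, W.T. (1972): Riccati Differential Equations, Academic Press, New York.

Rockafellar, R.T. (1974): Augmented Lagrange Multiplier Functions and Duality in Nonconvex Programming, SIAM J. Control, Vol. 12, pp. 268-285.

Shin, S., Anitescu, M., Zavala, V.M. (2022): Exponential Decay of Sensitivity in Graph-Structured Nonlinear Programs, SIAM J. Optim., Vol. 32, pp. 1156-1183.

Speyer, J.L., Evans, R.T. (1984): A Second Variational Theory for Optimal Periodic Processes, IEEE Trans. Automatic Control, Vol. 29, pp. 138-148.

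Willems, J.C. (1972): Dissipative Dynamical Systems, Part I, Arch. Rational Mech. Anal., Vol. 45, pp. 321-351.

Zanon, M., Grüne, L., Diehl, M. (2017): Periodic Optimal Control, Dissipativity and MPC, IEEE Trans. Automatic Control, Vol. 62, pp. 2943-2949.

## APPENDIX - Controllability and the Phase of a Trajectory.

The first two lemmas are standard consequences of uniform controllability.

**Lemma A.1.** Let $A$ and $B$ be bounded by $M$ and satisfy (C). There is a linear map $R$ from bounded functions to variations such that $DRd=d$ and $\|Rd\|_s\le K\|d\|_s$ for $1\le s\le\infty$.

*Proof.* Divide $[0,T]$ into intervals $I$ with lengths between $t_0$ and $2t_0$. On each of them, steer $\dot h=Ah+Bk+d$ from $0$ to $0$ with the control of least energy. The Gramian formula gives $\sup_I|(h,k)|\le K\int_I|d|\,dt$, and the estimates follow. ∎

**Lemma A.2.** Let $(x^0,u^0)$ be an admissible pair with values in a fixed compact set and residual $w^0$. Suppose that the linearization along it satisfies (C). There is a $\delta>0$, independent of $T$, such that every $w$ with $\|w-w^0\|_\infty\le\delta$ is the residual of an admissible pair within $K\|w-w^0\|_\infty$ of $(x^0,u^0)$ in $L^\infty$.

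*Proof.* Let $r(e)$ be the remainder after the linear term in the expansion of $f((x^0,u^0)+e)$. The pair $(x^0,u^0)+Rd$ has residual $w^0+d-r(Rd)$. For small $\delta$, the map $d\mapsto w-w^0+r(Rd)$ is a contraction of the ball of radius $2\|w-w^0\|_\infty$ in $L^\infty$. Its fixed point gives the pair. ∎

In the remaining lemmas (P1)-(P3) are assumed.

**Lemma A.3.** The minimum in (6) is positive and is attained at a smooth $\varepsilon_*$. There is a smooth periodic function $\mu$ such that $\mu^\top\dot{\bar x}=m$ and, for all vectors $h$ and $k$,

$$\tilde q(\varepsilon_*,(h,k))=\dot\mu^\top h+\mu^\top(Ah+Bk). \tag{10}$$

*Proof.* Regard $D$ as a map from periodic $H^1\times L^2$ to periodic $L^2$. Its range is closed, since $h\mapsto\dot h-Ah$ is a Fredholm operator. A function orthogonal to the range solves $\dot y=-A^\top y$ with $B^\top y=0$, so it vanishes by (C). Thus $D$ is onto.

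Write a feasible $\varepsilon$ as $\beta z+\varepsilon_0$, with the state part of $\varepsilon_0$ orthogonal to $\dot{\bar x}$. Then $D\varepsilon_0=-(1+\dot\beta)\dot{\bar x}$. As in the proof of Theorem 2,

$$|1+\dot\beta|^2\le K|\varepsilon_0|^2,\qquad|\varepsilon_0|^2\le K\tilde q(\varepsilon).$$

Since $\langle\dot\beta\rangle=0$, the infimum is positive. We may normalize $\langle\beta\rangle=0$. A minimizing sequence is then bounded in $H^1\times L^2$, and convexity gives a minimizer.

The multiplier rule gives $\mu$ with $\langle\tilde q(\varepsilon_*,e)+\mu^\top De\rangle=0$ for all periodic $e$. This is (10). Since $\dot{\bar x}\ne0$, the form $\tilde q(0,k)$ is positive definite, so (10) expresses $\eta_*$ linearly through $\xi_*$ and $\mu$. These then satisfy a linear differential equation with smooth coefficients, and are smooth.

Inserting $z$ in (10) shows that $\mu^\top\dot{\bar x}$ is constant. Inserting $\varepsilon_*$ gives

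$$\tilde q(\varepsilon_*)=\frac d{dt}(\mu^\top\xi_*)+\mu^\top\dot{\bar x},$$

so the constant is $m$. ∎

**Lemma A.4.** There is a $\delta>0$ with the following property. Let $T\ge\vartheta$, and let an admissible pair have $E=\int_0^T(\ell+|w|^2)\,dt\le\delta$. Then $x$ stays in a fixed compact set. There is a Lipschitz function $\psi$, with $\psi(0)=0$ and $\psi(T)\in\vartheta\mathbb Z$, such that

$$\|x-\bar x(\cdot+\psi)\|^2+\|\dot\psi\|^2\le KE .$$

Moreover $|\dot\psi|\le v_1+v_2$, where $v_1,v_2\ge0$ and

$$\|v_1\|\le\Big(1+\frac KT\Big)\Big(\frac2m\int_0^T\ell\,dt\Big)^{1/2}+K\|w\|,\qquad\|v_2\|+\|v_2\|_1\le KE .$$

*Proof.* For $x$ in a closed tube of small radius $2r$ around the curve $\bar x$, let $\bar x(\theta)$ be the nearest point of the curve. Put

$$\Theta(x)=\theta+\mu(\theta)^\top(x-\bar x(\theta))/m\in\mathbb R/\vartheta\mathbb Z .$$

Then $\Theta(\bar x(t))=t$. Since $\mu^\top\dot{\bar x}=m$, we also have $\nabla\Theta(\bar x(t))=\mu(t)/m$.

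The function $F=m(\nabla\Theta^\top f-1)$ vanishes on $\Gamma$. By (10), its derivative there is $\tilde q(\varepsilon_*,\cdot)$. Near $\Gamma$, write $(x,u)=(\bar x,\bar u)(\Theta(x))+e$. Then $|e|\le K\sqrt\ell$ by (P2), and Taylor's formula gives

$$F=\tilde q(\varepsilon_*,e)+O(\ell),\qquad\tilde q(e)=2\ell+O(\ell^{3/2}).$$

With $\nu=\tilde q(\varepsilon_*)$, the Cauchy-Schwarz inequality for $\tilde q$ yields

$$|F|\le\sqrt{2\nu(\Theta)\,\ell}+K\ell. \tag{11}$$

Away from $\Gamma$, $\ell$ is bounded below and (P3) gives $|F|\le K\ell$. So (11) holds throughout the tube, for all $u$.

Whenever $x(t)$ is at distance at least $r$ from the curve, we have $\ell\ge\alpha r^2$, and hence $|\dot x|\le K(\ell+|w|^2)$. The distance therefore never exceeds $r+KE$. For small $\delta$ the trajectory stays in the tube.

Lift $\tau=\Theta(x(t))-t$ to a real function with $\tau(0)=0$. Then $\tau(T)\in\vartheta\mathbb Z$, and (11) gives

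$$|\dot\tau|\le m^{-1}\sqrt{2\nu(t+\tau)\,\ell}+K\ell+K|w| .$$

Divide $[0,T]$ into $\lfloor T/\vartheta\rfloor$ intervals $I$ of equal length $l$, so that $0\le l-\vartheta\le K/T$. Let $E_I$ be the contribution of $I$ to $E$. The last inequality first gives $\int_I|\dot\tau|\,dt\le K\sqrt{E_I}$. Since $\langle\nu\rangle=m$, it follows that

$$\int_I\nu(t+\tau)\,dt\le lm\,(1+K/T+K\sqrt{E_I}).$$

Using the inequality for $|\dot\tau|$ once more,

$$\int_I|\dot\tau|\,dt\le\Big(1+\frac KT\Big)\Big(\frac{2l}m\int_I\ell\,dt\Big)^{1/2}+K\Big(\int_I|w|^2dt\Big)^{1/2}+KE_I .$$

Let $\psi$ be the piecewise linear interpolant of $\tau$ at the division points. On $I$, let $lv_1$ be the sum of the first two terms on the right, and let $lv_2$ be the third. Summation over $I$ gives the bounds for $v_1$, $v_2$ and $\dot\psi$.

Finally, $|x-\bar x(t+\tau)|\le K\sqrt\ell$, and $|\tau-\psi|\le K\sqrt{E_I}$ on $I$. This gives the remaining estimate. ∎

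**Lemma A.5.** Let $\psi$ be Lipschitz, with $\psi(0)=0$ and $\psi(T)\in\vartheta\mathbb Z$. Suppose that $|\dot\psi|\le v_1+v_2$ with $v_1,v_2\ge0$. Then

$$\|p(\cdot+\psi)-p\|\le\sqrt G\Big(\frac T\pi\|v_1\|+\sqrt T\,\|v_2\|_1\Big)+K\|\dot\psi\| .$$

*Proof.* Put $\rho(s)=\langle|p(\cdot+s)-p|^2\rangle^{1/2}$. This function vanishes on $\vartheta\mathbb Z$ and has Lipschitz constant at most $\sqrt G$.

Let $\hat\psi$ equal $\psi(j\vartheta)$ on each complete period $[j\vartheta,(j+1)\vartheta)$, and $\psi(T)$ on the remaining interval. Then

$$\|\psi-\hat\psi\|\le\vartheta\|\dot\psi\|,\qquad\|p(\cdot+\hat\psi)-p\|=\|\rho(\hat\psi)\| .$$

It therefore suffices to estimate $y=\rho(\psi)$, which vanishes at $0$ and $T$.

Split $\dot y=y_1+y_2$ with $|y_i|\le\sqrt G\,v_i$. Subtract from each $y_i$ its mean over $[0,T]$, and integrate from $0$. The two means cancel, so $y$ is the sum of the two resulting functions, and both vanish at the end points. The first has norm at most $(T/\pi)\|y_1\|$ by Wirtinger's inequality. The second is bounded pointwise by $\|y_2\|_1$. ∎
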